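# The Price of Many Models: Minimax Regret of Per-Arm Kernel Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Leung and Farnia model prompt-aware selection among $G$ generative models as a contextual bandit with one kernel score function per model. They prove a regret bound of $\widetilde O(\sqrt{d_{\rm eff}GT})$ over $T$ rounds. We study the minimax regret of this problem jointly in $G$, $T$ and the kernel spectrum. We give a polynomial-time algorithm that knows neither the prompt distribution nor the spectrum, and whose regret bound carries no $\log T$ overhead. When $G$ is at most polynomial in the relevant dimension, we prove a lower bound that matches within $O(\log\log G)$ for every effective-dimension profile. It matches within a constant for finite-rank, polynomially decaying and exponentially decaying spectra. For eigenvalues $j^{-\beta}$ and $G\le T^{1/(\beta+1)}$, the minimax regret is $\Theta(\sqrt G\,T^{(\beta+2)/(2\beta+2)})$, with no logarithm. In dimension $d\ge\sqrt G$ it is $\Theta(\sqrt{dGT\log G})$ for $T\ge Gd^2$, so there the logarithm is necessary.

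## 1 Introduction

Different generative models do well on different prompts. A system with access to several models should therefore learn, while it serves requests, which model to query for each prompt. Hu, Leung and Farnia (2025) formulate this task as a contextual bandit. Prompts are i.i.d., and the expected score of each model lies in the unit ball of a reproducing kernel Hilbert space (RKHS). Their main theorem bounds the regret of Sup-PAK-UCB by $\widetilde O(\sqrt{d_{\rm eff}GT})$, where $d_{\rm eff}$ is an effective dimension of the collected data.

That bound has a mild dependence on $G$, but its pointwise confidence intervals lose a power of $T$ for kernels of finite smoothness. Reductions to regression recover that power of $T$ and lose a power of $G$. We show that neither loss is necessary. The table compares guarantees for eigenvalues of order $j^{-\beta}$, with $\beta>1$ and $G\le T^{1/(\beta+1)}$. Logarithms are omitted in the first three rows, and Remark 1 explains the first and third.

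| Method | Regret divided by $\sqrt{GT}$ |
|---|---|
| Sup-PAK-UCB (Hu et al., 2025) | $(T/G)^{1/(2\beta)}$ |
| KernelFTRL (Neu et al., 2024) | $\sqrt G\,T^{1/(2\beta)}$ |
| Reduction to kernel regression | $(G^\beta T)^{1/(2\beta+2)}$ |
| This paper, upper and lower bound | $\Theta(T^{1/(2\beta+2)})$ |

Our contributions are:

- An algorithm, PAK-MW, with a multiscale regret bound for every bounded kernel and every prompt distribution (Theorem 1).
- A lower bound in terms of the same quantities (Theorem 2).
- Minimax rates up to constants, jointly in $G$ and $T$, for three standard spectral families. These include a change of regime at $G=T^{1/(\beta+1)}$ (Corollary 1).

## 2 Related Work

**Kernelized contextual bandits.** Sup-PAK-UCB builds on the staged algorithms of Auer (2002), Chu et al. (2011) and Valko et al. (2013). Li et al. (2019) determine the regret up to iterated logarithms for one shared linear parameter and adversarially chosen contexts. Ma and Scarlett (2026) give a general lower bound for non-contextual kernel bandits. Neither result covers a common prompt with a separate norm constraint on each arm. For per-arm models of dimension $d$, the usual lower bound is $\Omega(\sqrt{dGT})$; see Gong and Zhang (2022).

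**Reductions to regression.** SquareCB (Foster and Rakhlin, 2020) and FALCON (Simchi-Levi and Xu, 2022) have regret of order $\sqrt{GT\,\mathrm{Est}}$, where $\mathrm{Est}$ is the cumulative squared estimation error. Qin and Zhang (2026) extend this approach. For fixed $G$, these reductions already give the exponent of $T$ in the last row of the table. However, $\mathrm{Est}$ grows with $G$ when each arm has its own function.

**One learner per context.** The closest algorithms to ours are those of Neu and Olkhovskaya (2020) and Neu, Olkhovskaya and Vakili (2024). They allow adversarial losses and need sampling access to the context distribution. We take from them the idea of running one online learner at every context. The latter paper also uses a variance bonus, which goes back to Bartlett et al. (2008).

**Other borrowed ideas.** Our inverse-weight bonus follows EXP3.P (Auer et al., 2002). Thinning observations to a frozen sampling rate appears in Schneider and Zimmert (2023). For leave-one-out analysis of ridge regression, see Mourtada and Rosasco (2022). Audibert and Bubeck (2009) removed $\log G$ in non-contextual bandits by changing the weight function. Nearly orthogonal vectors appear in the lower bounds of Lattimore et al. (2020). The new algorithmic ingredient here is that each prompt–model pair selects its batch length and regularization from its current weight, and a common price coordinates the resulting asynchronous updates.

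## 3 Preliminaries

Logarithms are natural. The symbols $c,C$ denote positive absolute constants that may change between occurrences. Powers of two include $1$.

### 3.1 Kernel Ridge Regression

Let $k(y,y')=\langle\phi(y),\phi(y')\rangle$, where $\phi$ maps prompts into a separable Hilbert space. Given data $(y_i,r_i)$ and $\alpha>0$, put $V=\alpha\,\mathrm{Id}+\sum_i\phi(y_i)\otimes\phi(y_i)$ and

$$
\widehat\mu(y)=\Big\langle\phi(y),V^{-1}\sum_i r_i\phi(y_i)\Big\rangle,\qquad v(y)=\langle\phi(y),V^{-1}\phi(y)\rangle. \tag{1}
$$

Both are computable from kernel evaluations.

### 3.2 Effective-Dimension Profiles

For a positive trace-class operator $\Sigma$ with eigenvalues $\mu_j$, define

$$
D_\Sigma(\lambda)=\sum_j\min\{1,\mu_j/\lambda\}=\min_\Pi\Big\{\operatorname{rank}\Pi+\lambda^{-1}\operatorname{tr}[(\mathrm{Id}-\Pi)\Sigma]\Big\}, \tag{2}
$$

where $\Pi$ ranges over finite-rank orthogonal projections. This is within a factor two of $\operatorname{tr}[\Sigma(\Sigma+\lambda)^{-1}]$.

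A *profile* is a nonincreasing function $D:(0,\infty)\to(0,\infty)$ such that $\lambda D(\lambda)$ is nondecreasing and $D(\lambda)=1/\lambda$ for $\lambda\ge1$. Profiles are continuous and satisfy $1\le D(\lambda)\le1/\lambda$ for $\lambda\le1$.

## 4 Prompt-Aware Selection as a Minimax Problem

Let $2\le G\le T$. In round $t$, a prompt $y_t\sim\rho$ is drawn independently of the past. The learner sees it and picks a model $g_t\in[G]$. It receives a score $r_t\in[-1,1]$, drawn from a fixed law that depends on $(y_t,g_t)$ and has mean $s_{g_t}(y_t)$. Write $s_\star=\max_g s_g$ and $\Delta_g=s_\star-s_g$, and set

$$
\mathrm{Regret}(T)=\sum_{t=1}^T\Delta_{g_t}(y_t).
$$

We use the assumption of Hu et al. (2025).

**Assumption 1 (Realizability).** For all $g$ and $y$, we have $s_g(y)=\langle w_g,\phi(y)\rangle$, $\|w_g\|\le1$ and $\|\phi(y)\|\le1$.

Let $\Sigma=\mathbb E_\rho[\phi\otimes\phi]$. For a profile $D$, let $\mathcal C(D)$ contain all instances (kernel, prompt distribution and score laws) that satisfy Assumption 1 and $D_\Sigma\le D$. Every instance belongs to such a class, for example with $D(\lambda)=\min\{1/\lambda,1+D_\Sigma(\lambda)\}$. Let $\mathcal R(D)$ be the minimax expected regret over $\mathcal C(D)$, for learners that are given the kernel.

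## 5 A Multiscale Approach to Prompt-Aware Selection

Let $L$ be the largest power of two not exceeding $\max\{1,\log G\}$. For each *level* $\ell\in\mathcal L=\{1,2,4,\dots,L\}$, define

$$
d_\ell=\inf_{\lambda>0}\Big\{\ell D(\lambda)+\lambda T\min\{D(\lambda)/G,\ e^{-\ell}\}\Big\}. \tag{3}
$$

Since $Ge^{-\ell}\ge2/e$, we have $2/e\le d_\ell\le T/G$. Also, $d_\ell/\ell$ is nonincreasing in $\ell$, and $d_\ell$ is nondecreasing in $T$.

### 5.1 The PAK-MW Algorithm

At a given prompt, the weight of the best model must rise from about $1/G$ to about $1$. Only $O(Ge^{-\ell})$ models can have weight above $e^\ell/G$, so it is cheaper to compensate for their regression bias. We regularize these models more heavily and update them more often.

**Parameters.** The inputs are a profile $D$, numbers $\lambda_\ell>0$, and powers of two $n_1\ge n_2\ge n_4\ge\dots\ge n_L$. Put

$$
m_\ell=\min\{D(\lambda_\ell),Ge^{-\ell}\},\quad \alpha_\ell=\frac{(n_\ell+1)\lambda_\ell}{G},\quad \kappa_\ell=\sqrt{\frac{\lambda_\ell}{m_\ell}},\quad \eta_\ell=\frac1{32n_\ell}.
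$$

Set $\theta_1=0$ and $\theta_{2\ell}=\theta_\ell+\ell/\eta_\ell$. Let $\omega$ be the continuous positive function with $\omega(0)=4/G$ whose logarithm has slope $\eta_\ell$ on $[\theta_\ell,\theta_{2\ell}]$, slope $\eta_1$ below $0$, and slope $\eta_L$ above $\theta_L$. Thus $\omega(\theta_\ell)=4e^{\ell-1}/G$.

A *block* $(\ell,I)$ consists of a level and an interval $I=\{jn_\ell+1,\dots,(j+1)n_\ell\}$. Let $\operatorname{clip}$ denote projection onto $[-2,2]$.

> **Algorithm 1: Per-Arm Kernelized Multiscale Weights (PAK-MW).**
>
> Every pair $(y,g)$ has a credit $S$, initially $0$, and a weight $W=\omega(S)$. In round $t$:
>
> 1. Each pair without a running block enters the level-$\ell$ block starting at $t$. Here $\ell$ is the smallest level such that $n_\ell$ divides $t-1$ and either $\ell=L$ or $S+6n_\ell\le\theta_{2\ell}$.
> 2. Denote the current weights by $W_{t,g}(y)$. Put $Z_t(y)=\sum_gW_{t,g}(y)$ and define the price $\nu_t(y)=Z_t(y)-4$.
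> 3. Observe $y_t$, choose $g_t=g$ with probability $W_{t,g}(y_t)/Z_t(y_t)$, and receive $r_t$. With probability $Z_t(y_t)/8$, file the record $(y_t,g_t,r_t)$ in the running block of $(y_t,g_t)$.
> 4. For each block $(\ell,I)$ ending at $t$ and each pair $(y,g)$ in it, compute (1) from that block's records of model $g$, with $\alpha=\alpha_\ell$. Set
> $$\gamma=\min\{\sqrt{\alpha_\ell v},\ \kappa_\ell/W\},\qquad z=\begin{cases}\operatorname{clip}(\widehat\mu+v+\gamma),&v\le1,\\ 2,&v>1.\end{cases}$$
> Update $S\leftarrow S+\sum_{\tau\in I}(z-\nu_\tau(y))$.

Lemma 1 shows that $Z_t\le8$, so step 3 is well defined. Only the weights at $y_t$ are needed in round $t$. They are obtained by replaying steps 1, 2 and 4 at that single prompt from the stored records. This takes polynomially many arithmetic operations and kernel evaluations.

**Theorem 1 (Regret).** *There is a polynomial-time restarted version of PAK-MW, given only $k,G,T$ and $\delta\in(0,1)$, with the following guarantee. For every profile $D$ and every instance in $\mathcal C(D)$, with probability at least $1-\delta$,*

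$$
\mathrm{Regret}(T)\le C\log(e/\delta)\sum_{\ell\in\mathcal L}\sqrt{GT\,d_\ell}.
$$

*If $D$ is given, the factor $\log(e/\delta)$ can be replaced by its square root. Moreover, $\mathcal R(D)\le C\sum_\ell\sqrt{GTd_\ell}$.*

The proof is in Appendix A.

**Remark 1 (Comparison with earlier bounds).** Using the same $\lambda$ at all levels gives

$$
\Big(\sum_\ell\sqrt{d_\ell}\Big)^2\le C\min\Big\{D(G/T)\log G,\ \inf_\lambda\,[D(\lambda)\log G+\lambda T]\Big\}. \tag{4}
$$

The quantity $d_{\rm eff}$ of Hu et al. depends on their algorithm's trajectory. When each model receives $T/G$ representative prompts, it is of order $D_\Sigma(G/T)$ up to logarithms, and the table uses this value. The first term in (4) recovers that bound without any power of $\log T$. The second can be polynomially smaller.

With the usual ridge regression error, the reductions of Section 2 have $\mathrm{Est}$ of order $\inf_\lambda[GD(\lambda)+\lambda T]$. Bound (4) replaces this factor $G$ by $\log G$. Using different $\lambda_\ell$ can remove that logarithm as well.

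### 5.2 A Minimax Lower Bound

**Theorem 2 (Lower bound).** *For every profile, $\mathcal R(D)\ge c\sqrt{GTd_1}$. Moreover, for each $a\in(0,1]$ there is $c_a>0$ such that, whenever $\max_\ell d_\ell\ge aG^a$,*

$$
\mathcal R(D)\ge c_a\max_{\ell\in\mathcal L}\sqrt{GT\,d_\ell}.
$$

Under this condition, the minimax regret lies, up to constants, between the maximum and the sum of the same $|\mathcal L|=O(\log\log(8G))$ numbers. Without the condition, the gap is at most $C\sqrt{\log G}$, because $d_\ell\le\ell d_1$. The proof is in Appendix B.

## 6 Minimax Rates for Standard Spectra

For the usual spectra the sum is dominated by its largest term, so the two theorems match.

**Corollary 1.** *Fix $a\in(0,1]$ and suppose $T\ge G^{1+a}$. Let $A\ge1$, $\beta>1$ and $p\ge1$. The constants in $\asymp$ depend only on $a,A,\beta,p$.*

**(i) Rank $d$.** *If $D(\lambda)=\min\{d,1/\lambda\}$ and $d\ge G^a$, then*

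$$
\mathcal R(D)\asymp\min\Big\{T,\ \sqrt G\,T^{3/4},\ \sqrt{dGT\log\big(e+\min\{G,T/d^2\}\big)}\Big\}.
$$

**(ii) Polynomial decay.** *If $D(\lambda)=\min\{A\lambda^{-1/\beta},1/\lambda\}$, then*

$$
\mathcal R(D)\asymp\sqrt{GT}\times\begin{cases}T^{1/(2\beta+2)},&G^{\beta+1}\le T,\\[3pt] (T/G)^{1/(2\beta)}\big[\log(e+G^{\beta+1}/T)\big]^{(\beta-1)/(2\beta)},&G^{\beta+1}>T.\end{cases}
$$

**(iii) Exponential decay.** *If $D(\lambda)=\min\{A\log^p(e^p+1/\lambda),1/\lambda\}$ and $G^a\le\log T$, then*

$$
\mathcal R(D)\asymp\sqrt{GT\,(\log G)(\log T)^p}.
$$

On bounded Euclidean domains, these classes contain normalized linear and polynomial kernels, Matérn kernels, and Gaussian kernels, respectively. The lower bounds are worst-case statements over each class. The first rate in (ii) is also tight for a fixed Matérn kernel with uniform prompts (Remark 2).

## 7 Conclusion

PAK-MW attains the minimax regret of per-arm kernel bandits up to constants in the regimes of Corollary 1, jointly in the horizon and the number of models. Two gaps remain. Irregular profiles leave a factor $O(\log\log G)$. If $G$ is superpolynomial in $\max_\ell d_\ell$, the remaining factor is $O(\sqrt{\log G})$. Our analysis uses the i.i.d. prompts of the protocol essentially, and we have not evaluated the algorithm empirically.

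## Appendix A Proofs for Section 5.1

Let $\widehat\Sigma_n$ be the average of $\phi\otimes\phi$ over $n$ i.i.d. prompts. By (2), $D_\Sigma(\lambda)$ is concave in $\Sigma$. The operator $\widehat\Sigma_{n+1}$ is the average of its leave-one-out versions, so Jensen's inequality gives

$$
\mathbb E D_{\widehat\Sigma_n}\le\mathbb E D_{\widehat\Sigma_{n+1}}\le D_\Sigma. \tag{5}
$$

### A.1 Regret Analysis of PAK-MW

**Theorem 3 (Fixed parameters).** *Suppose Assumption 1 holds and $\mathbb E D_{\widehat\Sigma_T}\le D$. Put $\varepsilon_\ell=GD(\lambda_\ell)/n_\ell+\sqrt{\lambda_\ell m_\ell}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\mathrm{Regret}(T)\le C\sum_{\ell\in\mathcal L}\big[n_\ell(\ell+\log(1/\delta))+T\varepsilon_\ell\big].
$$

**Notation.** The claim is trivial if $n_1\ge T$, so assume $n_1<T$ here and in Lemmas 1–4. Continue the run to a multiple $T'$ of $n_1$ with $T\le T'\le2T$. This can only increase the regret, and every block is complete at $T'$.

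Let $\mathcal F_t$ be the history through round $t$, and let $g^\star(y)$ be the first optimal model at $y$. Write $z_{t,g}(y)$ for the index computed at the end of the pair's block containing $t$. Put $\zeta_{t,g}=z_{t,g}-s_g$.

For a fixed block $(\ell,I)$, let $A_g$ be the set of $y$ for which $(y,g)$ enters that block. These sets, and the weights $W_g$ on them, are determined before the block starts. For a function $f$ of pairs, define

$$
[f]=\sum_g\int_{A_g}W_g(y)f(y,g)\,d\rho,\qquad [f]_\star=\sum_g\int_{A_g\cap\{g^\star=g\}}(s_\star(y)+4)f(y,g)\,d\rho.
$$

These are integrals against measures of mass at most $8$ (Lemma 1) and $5$, respectively. Set $Y_{\ell,I}=[\zeta+\zeta^2]-[\zeta]_\star$.

*Proof of Theorem 3.*

**1. Reduction to blocks.** The weights in round $t$ are $\mathcal F_{t-1}$-measurable. Integrating Lemma 2 over $\rho$ therefore gives

$$
\sum_{t\le T'}\mathbb E[\Delta_{g_t}(y_t)\mid\mathcal F_{t-1}]\le608\sum_\ell\ell n_\ell+\sum_\ell n_\ell\sum_IY_{\ell,I}.
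$$

**2. Concentration at each level.** Blocks of one level are consecutive. By Lemma 4, the partial products of $\exp(cY_{\ell,I}-C\varepsilon_\ell)$ form a supermartingale. Hence, with probability at least $1-\delta/(4\ell)$,

$$
n_\ell\sum_IY_{\ell,I}\le CT\varepsilon_\ell+Cn_\ell\log(4\ell/\delta).
$$

The failure probabilities sum to at most $\delta/2$.

**3. Realized regret.** Apply $e^x\le1+2x$, valid on $[0,1]$, to $x=\Delta_{g_t}(y_t)/2$. The resulting supermartingale shows that, with probability at least $1-\delta/2$, the regret is at most twice the sum in step 1 plus $2\log(2/\delta)$. A union bound completes the proof. ∎

*Proof of Theorem 1.*

**1. Known profile.** Choose $\lambda_\ell$ to attain (3) within an absolute constant. By the defining properties of a profile, a dyadic search in $[1/(2T),2G]$ suffices. Let $\Lambda=\log(e/\delta)$. We may assume $\Lambda\le T$, since the regret is at most $2T$.

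Let $n_\ell$ be the least power of two that is at least $\ell^{-1}\sqrt{GTd_\ell/\Lambda}$. This sequence is nonincreasing. Since $\ell D(\lambda_\ell)\le Cd_\ell$ and $T\lambda_\ell m_\ell/G\le Cd_\ell$,

$$
T\varepsilon_\ell\le C\sqrt{GTd_\ell\Lambda},\qquad n_\ell(\ell+\log(1/\delta))\le\ell\Lambda+2\sqrt{GTd_\ell\Lambda}.
$$

The term $\ell\Lambda$ is absorbed because $\ell\le C\sqrt G$, $\Lambda\le T$ and $d_\ell\ge2/e$. By (5), Theorem 3 applies and gives the bound with $\sqrt\Lambda$. For the expectation bound, tune with $\Lambda=1$ and integrate the tail in Theorem 3.

**2. Unknown profile.** For each power of two $t$ with $G\le t<T$, put $\delta_t=\delta t/(4T)$. Compute the profile $\widetilde D$ of Lemma 5 from the first $t$ prompts, with confidence parameter $\delta_t$. On rounds $t+1,\dots,2t$, run a fresh copy of PAK-MW tuned as in step 1 for $(\widetilde D,t,\delta_t)$. Stop at round $T$. Before the first such epoch, play arbitrarily; this costs at most $4G\le C\sqrt{GTd_1}$.

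Condition on the history before an epoch. On the event of Lemma 5, $\widetilde D$ satisfies the hypothesis of Theorem 3, and its quantities (3) for horizon $t$ are at most $C\log(e/\delta_t)d_\ell$. Thus, except with probability $2\delta_t$, the epoch costs at most

$$
C\log(e/\delta_t)\sum_\ell\sqrt{Gt\,d_\ell}.
$$

Finally, $\sum_t2\delta_t\le\delta$ and $\sum_t\sqrt t\log(e/\delta_t)\le C\sqrt T\log(e/\delta)$. ∎

### A.2 Auxiliary Lemmas

**Lemma 1 (Invariants).** *The following hold deterministically, at every prompt and time.*

*(a) $3/2\le Z_t\le8$.*

*(b) At most $8Ge^{-\ell}$ models are in level-$\ell$ blocks.*

*(c) Every credit is at most $96\sum_\ell\ell n_\ell$.*

*Proof.* (a) We induct on $t$, starting from $Z_1=4$. If the claim holds before $t$, then $|z-\nu_\tau|\le6$ in all completed blocks. A level-$\ell$ update therefore moves $S$ by at most $6n_\ell$. By step 1 of the algorithm, the slope of $\log\omega$ over this range is at most $\eta_\ell$. So each update multiplies a weight by a factor in $[e^{-3/16},e^{3/16}]\subset[3/4,4/3]$.

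Let $t_0\le t$ be the last round with $Z_{t_0}\le6$. A completed block lying wholly after $t_0$ has all prices above $2$, so it lowers the weight. Each model has only one block containing $t_0$. Hence $Z_t\le\frac43Z_{t_0}\le8$. The symmetric argument, from the last round with $Z\ge2$, gives $Z_t\ge3/2$.

(b) This is trivial for $\ell=1$. Suppose a pair enters $(\ell,I)$ with $\ell\ge2$, and let $J\supseteq I$ be the enclosing level-$\ell/2$ interval. The pair's blocks partition time into dyadic intervals. One of them is $I$, so $J$ is a union of them. The block starting at $\min J$ has level greater than $\ell/2$, since otherwise it would contain $I$.

Level $\ell/2$ was thus rejected at time $\min J$, when the credit must have exceeded $\theta_\ell-6n_{\ell/2}$. At time $\min I$ the credit therefore exceeds $\theta_\ell-12n_{\ell/2}$, and

$$
W\ge4e^{\ell-1-3/8}/G\ge e^\ell/G.
$$

The claim follows from (a).

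(c) If $S\ge\theta_L$, then $4e^{L-1+\eta_L(S-\theta_L)}\le8G\le8e^{2L}$. Thus in all cases $S\le\theta_L+3L/\eta_L\le3\sum_\ell\ell/\eta_\ell$. ∎

**Lemma 2 (Regret at one prompt).** *At every prompt,*

$$
\sum_{t\le T'}\sum_g\frac{W_{t,g}}{Z_t}\Delta_g\le608\sum_\ell\ell n_\ell+\sum_{t\le T'}\Big(\sum_gW_{t,g}(\zeta_{t,g}+\zeta_{t,g}^2)-(s_\star+4)\zeta_{t,g^\star}\Big).
$$

*Proof.* Let $\Phi(S)=\int_{-\infty}^S\omega$. Then $\Phi\ge0$ and $G\Phi(0)=128n_1$. Consider a level-$\ell$ update with increment $x=\sum_{t\in I}(z-\nu_t)$. Between $S$ and $S+x$ we have $\omega'\le\frac43\eta_\ell W$ almost everywhere. Hence

$$
\Phi(S+x)-\Phi(S)\le Wx+\eta_\ell Wx^2\le W\sum_{t\in I}\Big((z-\nu_t)+\tfrac1{32}(z-\nu_t)^2\Big). \tag{6}
$$

Put $u_t=s_\star-\nu_t$. Then $z_{t,g}-\nu_t=\zeta_{t,g}-\Delta_g+u_t$ and $Z_t=s_\star+4-u_t$. Dropping the subscript $t$, and using $\Delta_g\le2$ and $Z\le8$,

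$$
\sum_gW_g(z_g-\nu)=\sum_gW_g(\zeta_g-\Delta_g)+(s_\star+4)u-u^2,
$$

$$
\sum_gW_g(z_g-\nu)^2\le3\sum_gW_g\zeta_g^2+6\sum_gW_g\Delta_g+24u^2.
$$

The term $-u^2$ absorbs $24u^2/32$. Summing (6) over all updates gives

$$
\frac23\sum_{t,g}W_{t,g}\Delta_g\le128n_1+\sum_{t,g}W_{t,g}(\zeta_{t,g}+\zeta_{t,g}^2)+(s_\star+4)\sum_tu_t.
$$

The final credit of $g^\star$ equals $\sum_t(u_t+\zeta_{t,g^\star})$. Apply Lemma 1(c) to it, and use $3\le s_\star+4\le5$ and $1/Z_t\le2/3$. ∎

In the next two lemmas we fix a block and condition on the history before it. We drop the subscript $\ell$ from the parameters.

**Lemma 3 (Leave-one-out bounds).** *Call the filed prompts and models of the block its design. For each pair in the block, $\widehat\mu=s_g+b+\xi$, where $b$ and $v$ depend only on the design, and*

$$
|b|\le\sqrt{\alpha v},\qquad \mathbb E(\xi\mid\text{design})=0,\qquad \mathbb E(\xi^2\mid\text{design})\le v.
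$$

*Moreover,*

$$
\mathbb E\,[\min\{v,1\}]\le\frac{16GD(\lambda)}{n+1},\qquad \mathbb E\,[b^2\mathbf 1_{v\le1}]\le8\lambda.
$$

*Proof.* Consider any round of the block, conditionally on the entire past. A record with prompt in $dy$ and model $g$ is filed in this block with probability

$$
\rho(dy)\,\mathbf 1_{A_g}(y)\,\frac{W_g(y)}{Z_t(y)}\cdot\frac{Z_t(y)}8=\rho(dy)\,\mathbf 1_{A_g}(y)\,\frac{W_g(y)}8.
$$

This does not change during the block, even though other pairs may be updated. The $n$ records are therefore i.i.d., where a round that files nothing here counts as an empty record. Given the design, the filed scores are independent, with the correct means and variances at most $1$.

Take $b=-\alpha\langle\phi(y),V^{-1}w_g\rangle$ and $\xi=\sum_i\langle\phi(y),V^{-1}\phi(y_i)\rangle(r_i-s_g(y_i))$. The first three claims follow from $V\succeq\alpha\,\mathrm{Id}$ and $V\succeq\sum_i\phi(y_i)\otimes\phi(y_i)$.

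Now add an independent prompt and record, numbered $0$, with the same law. Then $[f]$ is $8$ times the expected value of $f$ at record $0$, with an empty record contributing zero. Let $M_g$ be the sum of $\phi_i\otimes\phi_i$ over those of the $n+1$ records that belong to model $g$. For a nonempty record, define

$$
h_i=\langle\phi_i,(M_{g_i}+\alpha)^{-1}\phi_i\rangle,\qquad b_i^+=-\alpha\langle\phi_i,(M_{g_i}+\alpha)^{-1}w_{g_i}\rangle,
$$

and set both to zero for an empty record. At record $0$, the Sherman–Morrison formula gives $h_0=v/(1+v)$ and $b_0^+=b/(1+v)$. Hence $\min\{v,1\}\le2h_0$ and $b^2\mathbf 1_{v\le1}\le4(b_0^+)^2$.

The operator $M_g(M_g+\alpha)^{-1}$ is bounded above by both $\mathrm{Id}$ and $M_g/\alpha$. Also $\sum_gM_g\preceq(n+1)\widehat\Sigma_{n+1}$. So, for every finite-rank projection $\Pi$,

$$
\sum_ih_i=\sum_g\operatorname{tr}\big(M_g(M_g+\alpha)^{-1}\big)\le G\operatorname{rank}\Pi+\frac G\lambda\operatorname{tr}\big((\mathrm{Id}-\Pi)\widehat\Sigma_{n+1}\big).
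$$

By (2), (5) and $n+1\le T$, we get $\mathbb E\sum_ih_i\le GD(\lambda)$. Since $\alpha^2x/(x+\alpha)^2\le\alpha/4$ for $x\ge0$, we also have

$$
\sum_i(b_i^+)^2\le G\alpha/4=(n+1)\lambda/4.
$$

Exchangeability of the $n+1$ records gives both remaining bounds. ∎

**Lemma 4 (Cost of a block).** *For suitable absolute constants, $\mathbb E\exp(cY_{\ell,I})\le\exp(C\varepsilon_\ell)$.*

*Proof.* On $\{v\le1\}$, define

$$
\psi=\operatorname{clip}(s_g+\xi+v)-s_g,\quad f=\min\{4,|b|+\gamma\},\quad \chi=\min\{4,(|b|-\gamma)_+\}.
$$

On $\{v>1\}$, put $\psi=2-s_g$ and $f=\chi=0$. Clipping is monotone and 1-Lipschitz, so $|\zeta-\psi|\le f$ and $\zeta\ge\psi-\chi$. Therefore $Y_{\ell,I}\le U:=U_1-U_2+U_3$, where

$$
U_1=[\psi],\qquad U_2=[\psi]_\star,\qquad U_3=2[\psi^2]+9[f]+[\chi]_\star.
$$

All three are bounded in absolute value by absolute constants.

**1. Noise.** In this step, expectations are conditional on the design. If $v\le1$, put $x=\xi+v$. Then $\mathbb Ex=v$ and $\mathbb Ex^2\le2v$. Also $|\psi|\le|x|$ and $|\psi-x|\le(|x|-1)_+\le x^2/4$. It follows that $v/2\le\mathbb E\psi\le3v/2$ and $\mathbb E\psi^2\le2v$. If $v>1$, then $\psi\in[1,3]$. In both cases,

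$$
\mathbb E\psi^2\le4\,\mathbb E\psi\le12\min\{v,1\}. \tag{7}
$$

**2. Bias of the played models.** Suppose $m=D(\lambda)$. Since $f\le2\sqrt{\alpha\min\{v,1\}}$, Cauchy–Schwarz and Lemma 3 give $\mathbb E[f]\le C\sqrt{\lambda m}$.

Otherwise $m=Ge^{-\ell}\ge2/e$. Use $f\le|b|\mathbf 1_{v\le1}+\kappa/W$. Lemmas 3 and 1(b) give $\mathbb E[f]\le8\sqrt\lambda+8\kappa m\le C\sqrt{\lambda m}$.

**3. Bias of the optimal model.** Since $|b|\le\sqrt{\alpha v}$, on $\{v\le1\}$ we have

$$
\chi\le(|b|-\kappa/W)_+\le\frac{Wb^2}{4\kappa}.
$$

Thus $\mathbb E[\chi]_\star\le\frac5{4\kappa}\mathbb E[b^2\mathbf 1_{v\le1}]\le10\sqrt{\lambda m}$.

**4. The exponential moment.** Steps 1–3 and Lemma 3 give $\mathbb EU_1+\mathbb EU_3\le C\varepsilon$. They also give $\mathbb EU_1^2\le8\,\mathbb E[\psi^2]\le C\varepsilon$ and $\mathbb EU_3^2\le C\,\mathbb EU_3\le C\varepsilon$. By (7),

$$
0\le\mathbb EU_2^2\le5\,\mathbb E[\psi^2]_\star\le20\,\mathbb EU_2.
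$$

Hence $\mathbb EU\le C\varepsilon-\mathbb EU_2$ and $\mathbb EU^2\le C\varepsilon+60\,\mathbb EU_2$. Choose $c\le1/60$ small enough that $c|U|\le1$ always. Then

$$
\mathbb Ee^{cU}\le1+c\,\mathbb EU+c^2\,\mathbb EU^2\le1+C\varepsilon.\qquad∎
$$

**Lemma 5 (Estimating the profile).** *Let $K$ be the kernel matrix of $t$ i.i.d. prompts from an instance in $\mathcal C(D)$. Put $x=10\log(22/\delta)$ and*

$$
F(\lambda)=\operatorname{tr}\big(K(K+t\lambda)^{-1}\big),\qquad \widetilde D(\lambda)=\min\{1/\lambda,\ 4(F(\lambda)+x)\}.
$$

*Then $\widetilde D$ is a profile. With probability at least $1-\delta$, we have $\mathbb ED_{\widehat\Sigma_t}\le\widetilde D\le20xD$ everywhere.*

*Proof.* The profile properties hold because $F$ is nonincreasing and $\lambda F(\lambda)$ is nondecreasing.

Keep the regularizer $t\lambda$ fixed and delete prompt $i$. Let $V_i$ be the resulting regularized operator and $v_i=\langle\phi_i,V_i^{-1}\phi_i\rangle$. By Sherman–Morrison, $F$ decreases by

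$$
\frac{t\lambda\|V_i^{-1}\phi_i\|^2}{1+v_i}\in\Big[0,\frac{v_i}{1+v_i}\Big].
$$

The upper endpoints are the leverages of the full sample. They are at most $1$ and sum to $F$. Thus $F$ is self-bounding, and so is its limit $F(0)=\operatorname{rank}K$.

A nonnegative self-bounding function with mean $\bar F$ satisfies $\mathbb P(|F-\bar F|\ge u)\le2\exp(-u^2/(2\bar F+u))$ (Boucheron et al., 2013, Theorem 6.12). For $u=(\bar F+x)/2$, this is at most $2e^{-(\bar F+x)/10}$.

The function $\bar F$ is continuous and decreases to zero. Apply the inequality at $\lambda=0$ and at one point for each positive integer value of $\bar F$. The total failure probability is at most $22e^{-x/10}=\delta$. By monotonicity between these points,

$$
\bar F\le2(F+x)\quad\text{and}\quad F\le2(\bar F+x)\qquad\text{for all }\lambda.
$$

The lower bound on $\widetilde D$ follows from $\mathbb ED_{\widehat\Sigma_t}\le\min\{2\bar F,1/\lambda\}$. For $\lambda\le1$, the upper bound follows from $\bar F\le D$ and $D\ge1$. For $\lambda\ge1$, we have $\widetilde D=D$. ∎

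## Appendix B Proofs for Sections 5.2 and 6

All hard instances have scores in $\{-1,1\}$ and covariance $\lambda\,\mathrm{Id}_N$ with $N\le D(\lambda)$. The two monotonicity properties of $D$ give $N\min\{1,\lambda/\lambda'\}\le D(\lambda')$ for all $\lambda'$. The features have squared norm $N\lambda\le1$. Membership in $\mathcal C(D)$ therefore requires only $\|w_g\|\le1$.

For $|x|\le1/2$, the KL divergence between signs of mean $x$ and mean $0$ is at most $x^2$ in either direction.

### B.1 Proof of the Lower Bound

*Proof of Theorem 2.* For any level $\ell$, continuity gives a $\lambda$ at which the two terms of (3) have a common value $x$. One term is nonincreasing in $\lambda$ and the other is nondecreasing. Hence

$$
\frac{d_\ell}2\le x\le d_\ell,\qquad \frac{Gx}T=\frac{\ell D(\lambda)G}T=\lambda\min\{D(\lambda),Ge^{-\ell}\}. \tag{8}
$$

**1. The first level.** Let $\ell=1$. If $\lambda\le1$, apply Lemma 6 with $m=\min\{\lfloor D(\lambda)\rfloor,\lfloor G/2\rfloor\}$ and $B=\lfloor D(\lambda)/m\rfloor$. Here $m\ge\frac13\min\{D(\lambda),G\}$ and $mB\ge D(\lambda)/2$. By (8), $\mathcal R(D)\ge c\sqrt{GTd_1}$.

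If $\lambda>1$, then $d_1\le2$. Lemma 6 with all of $\lambda,m,B$ equal to $1$ gives the same conclusion.

**2. Higher levels.** Let $\ell$ maximize $d_\ell$. Since $d_\ell\le\ell d_1$, step 1 covers every $\ell$ below any threshold depending only on $a$. So assume that $\ell$, and hence $G\ge e^\ell$, is sufficiently large in terms of $a$.

Let $m$ be the largest power of two not exceeding $\min\{D(\lambda),Ge^{-\ell/2}\}$. Put $B=\lfloor D(\lambda)/m\rfloor$ and $b=\lceil3/a\rceil$. We have

$$
\frac{aG^a}{2\log G}\le D(\lambda)=\frac x\ell\le\frac TG,\qquad Ge^{-\ell/2}\ge\sqrt G.
$$

Thus $m\ge G^{a/3}$ and $m^b\ge G$. In the notation of Lemma 7, $\ell'\ge\ell/2-\log2\ge\max\{400,\ell/4\}$. That lemma applies, and (8) gives $\mathcal R(D)\ge c_a\sqrt{GTd_\ell}$. ∎

### B.2 Proof of the Rates

*Proof of Corollary 1.* Splitting the minimum in (3) gives

$$
d_\ell\asymp\min\Big\{\ell D(G\ell/T),\ \inf_\lambda\big(\ell D(\lambda)+\lambda Te^{-\ell}\big)\Big\}.
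$$

(i) Here $d_\ell\asymp\min\{T/G,\ \ell d,\ \sqrt{\ell Te^{-\ell}}\}$. The last two expressions cross at $\ell e^\ell=T/d^2$. Hence

$$
\max_\ell d_\ell\asymp\min\big\{T/G,\ \sqrt T,\ d\log(e+\min\{G,T/d^2\})\big\}.
$$

(ii) Since $T\ge G^{1+a}$, both $T/G$ and $Te^{-\ell}$ are at least a constant times $\ell$. Therefore

$$
d_\ell\asymp\min\big\{\ell^{1-1/\beta}(T/G)^{1/\beta},\ (\ell^\beta Te^{-\ell})^{1/(\beta+1)}\big\}.
$$

The first expression is the smaller exactly when $e^{\beta\ell}/\ell\le G^{\beta+1}/T$. If $G^{\beta+1}\le T$, the maximum over levels is of order $T^{1/(\beta+1)}$. Otherwise it is of the order of the first expression at $\ell=\log(e+G^{\beta+1}/T)$.

(iii) Considering $\lambda\le T^{-1/2}$ and $\lambda>T^{-1/2}$ separately gives $d_\ell\asymp\ell\log^pT$.

In every case, the increasing expression grows geometrically along $\mathcal L$. The other expression, where present, decays at least geometrically after a bounded number of levels. The cap $T/G$ in (i) corresponds to the trivial regret bound $2T$. Consequently

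$$
\min\Big\{T,\sum_\ell\sqrt{GTd_\ell}\Big\}\asymp\max_\ell\sqrt{GTd_\ell}.
$$

The hypotheses give $\max_\ell d_\ell\ge a'G^{a'}$ for a constant $a'>0$. Theorems 1 and 2 complete the proof. ∎

### B.3 Auxiliary Lemmas

The first lemma applies the usual multi-armed bandit lower bound (Auer et al., 2002) at each prompt. It spreads the norm cost evenly over the models.

**Lemma 6 (Orthogonal prompts).** *Let $m,B$ be positive integers with $m\le G/2$ and $N=mB\le D(\lambda)$. Then*

$$
\mathcal R(D)\ge cT\sqrt{\min\{m\lambda,\ NG/T\}}.
$$

*Proof.* Take $N$ equally likely prompts with orthogonal features of squared norm $N\lambda$. Divide them into $B$ groups of size $m$. Independently in each group, assign distinct special models to the prompts uniformly at random. At a prompt, the special model has mean $\epsilon$ and all others have mean zero, where $\epsilon^2=\frac1{16}\min\{m\lambda,NG/T\}$. Each model is special at most $B$ times, so $\|w_g\|^2\le\epsilon^2/(m\lambda)\le1$.

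Fix a prompt and condition on all other assignments. Its special model is uniform among $G'=G-m+1\ge\max\{2,G/2\}$ candidates. Let $P_g$ be the law of the history when $g$ is special there, and $P_0$ the law when no model is. The chain rule gives $\sum_g\mathrm{KL}(P_0\|P_g)\le\epsilon^2T/N$.

By Pinsker's inequality, in any round where this prompt appears, the special model is selected with average probability at most

$$
\frac1{G'}+\sqrt{\frac{\epsilon^2T}{2NG'}}\le\frac34.
$$

The Bayes regret is therefore at least $\epsilon T/4$. ∎

**Remark 2 (A fixed Matérn kernel).** Suppose $\rho$ is uniform on $[0,1]^p$ and the RKHS norm is equivalent to the Sobolev norm of order $\sigma>p/2$. The eigenvalues then have order $j^{-\beta}$ with $\beta=2\sigma/p$. Let $G^{\beta+1}\le T$, and choose $N\asymp T^{1/(\beta+1)}$ divisible by $m=\lfloor G/2\rfloor$.

In Lemma 6, replace the prompts by $N$ disjoint congruent cubes of side of order $N^{-1/p}$. Replace the value $\epsilon$ by a rescaled smooth bump supported in the cube, with values in $[0,\epsilon]$ and equal to $\epsilon$ on the central half. A sum of at most $N/m$ such bumps has squared Sobolev norm $O(\epsilon^2N^{2j/p}/m)$ at each integer order $j$. The same bound holds at $j=\sigma$ by interpolation.

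Thus $\epsilon^2=c'NG/T$ is admissible for a small constant $c'$ depending on the kernel. The same proof, counting regret on the central halves, gives $\Omega(\sqrt{GTN})$.

**Lemma 7 (Nearly orthogonal prompts).** *Let $Q$ be the largest power of two not exceeding $G$. Let $b,B$ be positive integers, and let $m\ge\max\{16b^2,1005\}$ be a power of two. Suppose that*

$$
Q\le m^b,\qquad \ell':=\log(Q/m)\ge400,\qquad N:=mB\le\min\{D(\lambda),T/G\}.
$$

*Then $\mathcal R(D)\ge(c/b)\,T\sqrt{\min\{m\lambda,\ \ell'NG/T\}}$.*

*Proof.*

**1. A frame with small inner products.** We use the classical dual BCH construction. For each polynomial $f(x)=\sum_{j=1}^ba_jx^{2j-1}$ over $\mathbb F_m$, let

$$
u_f=m^{-1/2}\big((-1)^{\operatorname{Tr}f(x)}\big)_{x\in\mathbb F_m}.
$$

Weil's bound states that a polynomial $f$ of odd degree $j$ over $\mathbb F_m$ satisfies $|\sum_x(-1)^{\operatorname{Tr}f(x)}|\le(j-1)\sqrt m$ (Lidl and Niederreiter, 1997, Theorem 5.38). Distinct polynomials therefore give unit vectors whose inner product has absolute value at most $2b/\sqrt m\le1/2$. Varying only $a_1$ gives an orthonormal basis. Let $u_1,\dots,u_Q$ be the union of $Q/m$ such bases.

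**2. The instances.** Prompts are uniform on $[B]\times[Q]$, with $\phi(i,q)=\sqrt{N\lambda}\,e_i\otimes u_q$. The covariance is $\lambda\,\mathrm{Id}_N$. Draw $J_{i,g}$ independently and uniformly from $[Q]$, and set

$$
w_g=\frac{\epsilon}{\sqrt{N\lambda}}\sum_ie_i\otimes u_{J_{i,g}},\qquad \epsilon^2=\frac{\min\{m\lambda,\ \ell'NG/T\}}{10^6b^2}.
$$

Then $\|w_g\|^2=\epsilon^2/(m\lambda)\le1$ and $s_g(i,q)=\epsilon\langle u_q,u_{J_{i,g}}\rangle$.

Call a round with prompt $(i,q)$ a *hit* if $J_{i,g_t}=q$. With probability at least $1-1/e$, some model would give a hit. In that case, failing to hit costs at least $\epsilon/2$. It suffices to show that the expected number of hits is at most $T/2$, since the Bayes regret is then at least $\frac\epsilon2(\frac12-\frac1e)T$.

**3. One model in one group.** A *pull* of $(i,g)$ is a selection of $g$ at a prompt with first coordinate $i$. Put

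$$
\bar n=\frac T{BG}\ge m,\qquad n=\lceil200\bar n\rceil\le201\bar n,\qquad h=\lceil n/m\rceil\le2n/m.
$$

Fix $(i,g)$ and condition on all other $J$'s. Let $E_q$ be the event that at least $h$ of the first $n$ pulls of $(i,g)$ occur at prompt $(i,q)$. Let $P_q$ be the law of the history when $J_{i,g}=q$. Let $P_0$ be the law when $g$ has mean zero throughout group $i$.

At most $n/h\le m$ of the events $E_q$ can occur together. Therefore $Q^{-1}\sum_qP_0(E_q)\le e^{-\ell'}$.

Stop the history at the $n$th pull of $(i,g)$, at its $h$th pull at $(i,q)$, or at round $T$, whichever comes first. The stopped history determines $E_q$. For the stopped laws, the chain rule gives

$$
\mathrm{KL}(P_q\|P_0)\le\epsilon^2\Big(h+\frac{4b^2n}m\Big)\le\frac{1206\,b^2\epsilon^2T}{NG}\le\frac{\ell'}{400}.
$$

For any laws $P,P'$ and event $E$, data processing gives $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$. Apply this to the joint laws of a uniform $q$ and the stopped history. We obtain

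$$
\frac1Q\sum_qP_q(E_q)\le\frac{\ell'/400+\log2}{\ell'}\le\frac1{200}.
$$

**4. Counting hits.** Call $(i,g)$ *exceptional* if $E_{J_{i,g}}$ occurs or if it is pulled more than $n$ times. At most $T/n\le BG/200$ pairs have the second property. The probability of being exceptional, averaged over pairs, is therefore at most $1/100$.

A nonexceptional pair has at most $h-1<n/m$ hits. Together these pairs contribute at most $201T/m\le T/5$.

The number of hits of any pair is at most the number $X$ of appearances of the prompt $(i,J_{i,g})$. This variable is binomial with mean at most $2\bar n$, so $\mathbb EX^2\le9\bar n^2$. By Cauchy–Schwarz, exceptional pairs contribute at most $BG\cdot3\bar n\cdot\sqrt{1/100}=3T/10$ hits in expectation. The expected total is at most $T/2$, as required. ∎
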